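\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{makecell}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\pw}[1]{\mathsf{PW}_{#1}}
\newcommand{\cm}[1]{\mathsf{CM}_{#1}}
\newcommand{\gl}{g_{\mathsf{L}}}
\newcommand{\gr}{g_{\mathsf{R}}}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\lead}{lead}
\DeclareMathOperator{\dem}{dem}
\DeclareMathOperator{\key}{key}
\DeclareMathOperator{\pre}{pre}
\DeclareMathOperator{\delay}{delay}

\title{Three Unknown Voters on a Line:\\ Single-Peaked Borda Manipulation Is NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
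Suppose that the candidates of an election lie on a line and that the rankings of all but $t$ voters are known. If voters rank by exact distance, as in partial spatial voting, then for fixed $t$ the possible winners can be found by enumeration. We show that tractability is lost if the missing rankings are only known to be single-peaked. For every fixed $t\ge 3$, it is NP-complete to decide whether $t$ unweighted single-peaked voters can make a given candidate a Borda winner. This settles the case left open by Yang and Guo and posed as an open problem by Elkind, Lackner and Peters. Two known voters suffice for hardness. It persists when the ideal points of the $t$ voters are known and their rankings follow distance up to a factor of $1+\varepsilon$, for any fixed $\varepsilon>0$. With an unbounded number of known single-peaked voters, NP-completeness extends to all convex scoring rules whose score differences decay at most polynomially, such as the Dowdall rule. We complement these results with two polynomial-time algorithms for single-peaked elections under any positional scoring rule. One finds the possible winners when at most two voters are uncertain. The other finds a successful coalition with at most one member more than necessary.
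\end{abstract}

\section{Introduction}

When some preferences are unknown, a candidate is a \emph{possible winner} if the missing information can be filled in so that the candidate wins~\cite{KL05}. Imber, Israel, Brill, Shachnai and Kimelfeld~\cite{IIBSK24} asked whether geometry makes possible winners easier to compute. In their model of \emph{partial spatial voting}, the candidates are known points, the ideal point of each voter lies in a known box, and voters rank by Euclidean distance. They obtained efficient algorithms for several scoring rules on the line, and singled out Borda on the line for further study.

A voter in their one-dimensional model has only $O(m^2)$ possible rankings of the $m$ candidates. Hence, any fixed number of uncertain voters can be handled by enumeration. This bound needs much more than a left-to-right order of the candidates. It needs every voter to compare a candidate on her left with a candidate on her right by their exact distances. As Imber et al.\ point out, these comparisons are what separates their model from the classical assumption of \emph{single-peaked} preferences~\cite{Black48}, which leaves them free.

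We study what remains of tractability when the line is kept but these comparisons are uncertain. We ask three questions.
(1)~How many uncertain single-peaked voters can be handled in polynomial time?
(2)~Does it help if their rankings almost follow distance?
(3)~How well can we estimate the number of additional voters that a candidate needs in order to win?

The simplest case of question~(1), in which nothing further is known about the uncertain voters, is \emph{unweighted coalitional manipulation} in single-peaked elections. Yang and Guo~\cite{YG16} solved it for Borda with one or two manipulators. The survey of Elkind, Lackner and Peters~\cite{ELP22} poses the case of three or more manipulators as an open problem.

Our main result is that this problem is NP-complete for every fixed number $t\ge3$ of manipulators. Hardness already holds for elections with five voters in total. The proof also answers question~(2) in the negative: an arbitrarily small relative error in the distances is enough. We then extend NP-completeness from Borda to a large class of convex scoring rules. On the positive side, two uncertain voters can be handled under every scoring rule, and the quantity in question~(3) can be computed up to an additive error of one. Table~\ref{tab:results} gives an overview.

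\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Uncertain voters} & Exact distances on a line & Single-peaked\\
\midrule
$t\le 2$ & P for all scoring rules \cite{IIBSK24} & P for all scoring rules [Thm.~\ref{thm:two}]\\
\addlinespace[.6em]
fixed $t\ge 3$ & P for all scoring rules \cite{IIBSK24} &
\makecell[cl]{NP-c for Borda, with two known voters [Thm.~\ref{thm:borda}];\\
NP-c for slowly decaying convex rules [Thm.~\ref{thm:convex}]}\\
\bottomrule
\end{tabular}
\caption{\label{tab:results}The possible-winner problem with $t$ uncertain voters. The middle column follows from the enumeration of rankings in~\cite{IIBSK24}. The hardness results hold already for coalitional manipulation.}
\end{table}

The obstacle to proving hardness is that a manipulator may interleave the left and right candidates in any way, while the input prescribes only one number per candidate. We choose these numbers so that they pin three interleavings to three prescribed patterns, up to local swaps. The available swaps correspond to the edges of a subgraph of the hexagonal lattice, and the remaining constraints encode planar three-dimensional matching.

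\paragraph{Related work.}
Without a domain restriction, Borda manipulation is NP-complete for two unweighted manipulators~\cite{BNW11,DKNW11}. Walsh~\cite{Walsh07} studied possible winners and manipulation under single-peakedness. For \emph{weighted} single-peaked voters, Faliszewski et al.~\cite{FHHR11} and Brandt et al.~\cite{BBHH15} determined which scoring vectors are hard to manipulate. Their reductions encode number partitioning in the weights, and so do not apply to unweighted voters. In partial spatial voting on a line, Shachnai, Shavitt and Wiese~\cite{SSW25} gave a polynomial-time algorithm for rules with a constant number of nonzero scores, and proved hardness for Borda with weighted voters.

The work closest to ours is that of Yang and Guo~\cite{YG16}. Our Theorem~\ref{thm:two} extends their two-manipulator result to all scoring rules and to partial votes. In the unrestricted domain, the size of a smallest successful coalition can be approximated within an additive error of one for Borda~\cite{ZPR09} and of $m-2$ for general scoring rules~\cite{XCP10}. Our proofs use two standard devices: the encoding of two-variable integer constraints in 2-SAT~\cite{HMNT93}, and sets of integers with distinct $t$-fold sums~\cite{BC62}.

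\section{Preliminaries}\label{sec:prelim}

\subsection{Voting Profiles}
We write $[n]=\set{1,\dots,n}$. Let $C$ be a set of $m$ candidates, ordered from left to right along an \emph{axis}. A \emph{ranking} $R$ is a linear order on $C$. The \emph{position} $\pos(R,c)\in\set{0,\dots,m-1}$ is the number of candidates that $R$ ranks above $c$. A \emph{profile} is a list of rankings, one for each voter. All voters are unweighted.

A ranking is \emph{single-peaked} if, for every $h$, its first $h$ candidates form an interval of the axis. Its first candidate is its \emph{peak}. A profile is \emph{single-crossing} if its voters can be ordered so that the relative order of any two candidates changes at most once.

\subsection{Voting Rules}
A \emph{positional scoring rule} specifies, for each $m$, rational scores $s(0)\ge\dots\ge s(m-1)$ with $s(0)>s(m-1)$, computable in time polynomial in $m$. A ranking $R$ gives $s(\pos(R,c))$ points to $c$. The \emph{winners} are the candidates with the highest total. We write
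\[
\delta_h=s(h-1)-s(h)\qquad\text{and}\qquad G(h)=s(0)-s(h)=\delta_1+\dots+\delta_h .
\]
The rule is \emph{convex} if $\delta_1\ge\dots\ge\delta_{m-1}$ for every $m$. A convex rule is \emph{slowly decaying} if there is an integer $\kappa\ge2$ such that, for all sufficiently large $m$,
\begin{equation}\label{eq:slow}
\delta_h\ge\delta_1/m^{\kappa}\qquad\text{for all } h\le m^{1/\kappa}.
\end{equation}
Examples are \emph{Borda}, with $s(h)=m-1-h$, the rules $s(h)=(m-1-h)^q$ for a fixed integer $q\ge2$, and \emph{Dowdall}, with $s(h)=1/(h+1)$.

\section{The Model of Partial Single-Peaked Voting}\label{sec:model}

A \emph{partial single-peaked profile} consists of an axis and a strict partial order on $C$ for each voter. A \emph{completion} extends each partial order to a single-peaked ranking. A voter is \emph{known} if her order is already a single-peaked ranking, and \emph{uncertain} otherwise. She is \emph{blank} if her order is empty.

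The problem $\pw t$ asks, given such a profile with at most $t$ uncertain voters and a candidate $c^*$, whether $c^*$ wins in some completion. The \emph{coalitional manipulation} problem $\cm t$ is the special case in which $t$ voters are blank and all others are known. Both problems are in NP. We write $\lead(c)$ for the score of $c$ minus the score of $c^*$, counting only the known voters.

\subsection{Partial Single-Peaked vs.\ Partial Spatial Profiles}
Suppose that the candidates are distinct real numbers, with their natural order as the axis. In partial spatial voting~\cite{IIBSK24}, a voter has an ideal point in a given interval and ranks the candidates by distance from it, with a given tie-breaking order. Her ranking changes only at the midpoints of pairs of candidates. Thus $t$ uncertain voters have $O(m^{2t})$ joint completions for fixed $t$, and these can be listed in polynomial time.

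Partial single-peaked profiles can describe voters who follow distance only approximately. For an ideal point $x$ and $\varepsilon>0$, let $P(x,\varepsilon)$ be the partial order that puts $c$ above $c'$ whenever
\[
(1+\varepsilon)\,|x-c|<|x-c'|.
\]
Such a voter is undecided only between candidates at nearly the same distance from her.

\subsection{Rankings as Merges}
A \emph{merge} of two chains $(\ell_1,\dots,\ell_a)$ and $(r_1,\dots,r_b)$ is a linear order of their elements that preserves the order within each chain. Fix a peak, and list the candidates on its left and on its right in the direction away from it. The single-peaked rankings with this peak consist of the peak followed by a merge of these two chains.

The \emph{count matrix} of $t$ merges has as its entry $x_{ij}$ the number of merges in which $r_j$ precedes $\ell_i$. We call a matrix \emph{monotone} if its entries are nondecreasing in $i$ and nonincreasing in $j$.

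\begin{lemma}\label{lem:matrix}
The count matrices of $t$ merges are exactly the monotone matrices with entries in $\set{0,\dots,t}$. Each such matrix $x$ is realized by \emph{nested} merges, meaning that $r_j$ precedes $\ell_i$ precisely in the last $x_{ij}$ of them.
\end{lemma}
\begin{proof}
Count matrices are monotone by transitivity. In a monotone $0/1$ matrix, row $i$ consists of $q_i$ ones followed by zeros, where $q_1\le\dots\le q_a$. Placing each $\ell_i$ after exactly $q_i$ elements of the other chain gives a merge with this matrix. For a general $x$, let the $k$th merge be the one whose matrix has a one wherever $x_{ij}\ge t+1-k$.
\end{proof}

The next fact was observed for Borda by Yang and Guo~\cite{YG16}.

\begin{lemma}\label{lem:top}
Under any scoring rule, a single-peaked ranking can be replaced by a single-peaked ranking with peak $c^*$ without decreasing the score of $c^*$ minus the score of any other candidate.
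\end{lemma}
\begin{proof}
The candidate $c^*$ and those ranked above it form an interval $S$ of the axis with $c^*$ at one end. Reorder $S$ along the axis, starting at $c^*$. No member of $S$ received fewer points than $c^*$ before, and none receives more now. The candidates outside $S$ keep their points, and $c^*$ loses none.
\end{proof}

Hence, in $\cm t$ we may assume that the rankings $R_1,\dots,R_t$ of the blank voters have peak $c^*$. In that case, $c^*$ wins if and only if
\begin{equation}\label{eq:win}
\sum_{k=1}^t G(\pos(R_k,c))\ \ge\ \lead(c)\qquad\text{for all } c\ne c^*.
\end{equation}

\section{Computing Possible Winners}\label{sec:pw}

\subsection{The Case of Two Uncertain Voters}

\begin{theorem}\label{thm:two}
$\pw2$ is solvable in polynomial time for every positional scoring rule.
\end{theorem}
\begin{proof}
We describe the case of exactly two uncertain voters. With fewer, omit the corresponding variables and literals. We try all $m^4$ choices of the peaks of their rankings $R_1,R_2$ and of the positions of $c^*$ in them. Each choice fixes the total score of $c^*$, and we express the remaining problem as a 2-SAT formula.

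Given its peak, $R_k$ is described by a monotone $0/1$ matrix $x^k$. We take its entries as Boolean variables. Monotonicity is a set of implications. The statement that $R_k$ ranks $c$ above $c'$ is a literal if $c$ and $c'$ are on opposite sides of the peak, and a constant otherwise. So the voter's partial order can be imposed by unit clauses.

The statement $\pos(R_k,c)\ge h$ is also a literal or a constant. For $c=\ell_i$, it is true if $h\le i$, false if $h>i+b$, and equivalent to $x^k_{i,h-i}$ otherwise. For $c=r_j$, it is likewise a constant or $\neg x^k_{h-j,j}$. For the peak it is a constant. In particular, unit clauses impose the chosen positions of $c^*$.

Finally, for every $c\ne c^*$ and every pair of positions $(h_1,h_2)$ at which the total score of $c$ would exceed that of $c^*$, add the clause
\[
\big(\pos(R_1,c)\ge h_1+1\big)\ \vee\ \big(\pos(R_2,c)\ge h_2+1\big).
\]
Since scores are nonincreasing, these clauses all hold if and only if no candidate defeats $c^*$. The formula has polynomial size, and 2-SAT is solvable in linear time~\cite{APT79}.
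\end{proof}

\subsection{The Case of Three or More Uncertain Voters}

We now state our main result.

\begin{theorem}\label{thm:borda}
Let $t\ge3$ be fixed. Under Borda, $\cm t$ is NP-complete, even with only two known voters.

Moreover, fix a rational $\varepsilon>0$. Consider instances in which the candidates are distinct points on the real line, $c^*$ is at $0$, and the two known voters rank by distance from given points. It is NP-hard to distinguish between the following cases.
\begin{enumerate}
\item[(i)] $c^*$ wins in a single-crossing completion in which the ranking of every blank voter extends $P(0,\varepsilon)$.
\item[(ii)] $c^*$ wins in no completion.
\end{enumerate}
\end{theorem}

In particular, $\pw t$ remains NP-complete when every uncertain voter has the partial order $P(0,\varepsilon)$. The proof passes through two intermediate problems, one on orientations and one on merges.

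\subsubsection{Orientations in the Hexagonal Lattice}

\begin{definition}\label{def:orient}
An \emph{orientation instance} consists of an integer $W\ge3$, given in unary, and a bipartite graph of the following form. Its \emph{left} vertices $u_i$ and its \emph{right} vertices $v_j$ are indexed by two subsets of $[W^2-1]$, and $u_iv_j$ is an edge if and only if $j-i\in\set{0,1,W}$. Each vertex $v$ has a weight $w(v)\in\set{1,2}$ and an integer demand $\dem(v)$ between $0$ and the total weight of its neighbors. We require that
\begin{equation}\label{eq:balance}
\sum_{v} w(v)\dem(v)=\sum_{\text{edges } uv} w(u)w(v).
\end{equation}
An orientation of the edges is \emph{exact} if the in-neighbors of every vertex $v$ have total weight $\dem(v)$.
\end{definition}

We represent the hexagonal lattice by the points of $\mathbb Z^3$ with coordinate sum $0$, called \emph{left}, or $1$, called \emph{right}. A left point $x$ is adjacent to $x+e_1$, $x+e_2$ and $x+e_3$, where the $e_k$ are the unit vectors.

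\begin{lemma}\label{lem:hex}
Let $\Gamma$ be a planar graph with all degrees in $\set{2,3}$. In polynomial time we can find a subdivision of $\Gamma$ that is an induced subgraph of the hexagonal lattice, has polynomially bounded coordinates, and has all vertices of $\Gamma$ at left points.
\end{lemma}
\begin{proof}
A planar graph of maximum degree at most four has a subdivision that is a subgraph of a square grid of polynomial size, and one can be found in polynomial time~\cite{Valiant81,TT89}. Take such a subdivision of $\Gamma$. For a grid point $z$, let $L(z)=(z_1,z_2,-z_1-z_2)$ and $R(z)=L(z)+e_3$. Replace each used grid edge from $z$ to $z'\in\set{z+(1,0),\,z+(0,1)}$ by the lattice edge $L(z)R(z')$. Add the edge $L(z)R(z)$ whenever both of its ends are used. Each of $L(z)$ and $R(z)$ receives at most two of the at most three used grid edges at $z$. So we obtain a subdivision of $\Gamma$ that is a subgraph of the hexagonal lattice.

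Next, move every left vertex $x$ of this subgraph to $3x$, and every right vertex $y$ to $3y-(1,1,1)$. The images are distinct left points. Replace each edge from $x$ to $x+e_k$ by the lattice path
\[
3x,\quad 3x+e_k,\quad 3x+e_k-e_{k+1},\quad 3x+2e_k-e_{k+1},\quad 3x+2e_k-e_{k+1}-e_{k+2},
\]
where indices are cyclic. This path joins the images of the two ends. Modulo $3$, and with the coordinates listed in the order $k,k+1,k+2$, its points are
\[
(0,0,0),\quad(1,0,0),\quad(1,2,0),\quad(2,2,0),\quad(2,2,2).
\]
The residue of an inner point determines $k$ and the place of the point on its path. The point itself then determines $x$. So the paths are internally disjoint.

The right points in use are the second and fourth points of the paths. Their third neighbors in the lattice have the residues $(1,0,2)$ and $(2,1,0)$, respectively. Neither is a cyclic shift of a residue in the list above, so these neighbors are unused. Every lattice edge has a right end, and hence the subgraph is induced.
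\end{proof}

\begin{lemma}\label{lem:orient}
It is NP-hard to decide whether an orientation instance has an exact orientation.
\end{lemma}
\begin{proof}
In three-dimensional matching, we are given disjoint sets $X,Y,Z$ of the same size $q$ and a set $\mathcal T\subseteq X\times Y\times Z$. We ask whether some subset of $\mathcal T$ covers each element exactly once. Dyer and Frieze~\cite{DF86} proved that this is NP-complete even if each element is in two or three triples and the incidence graph $\Gamma$ of elements and triples is planar.

Apply Lemma~\ref{lem:hex} to $\Gamma$. Translate the result within the lattice so that the first two coordinates of all its points lie in $[W-1]$, for a polynomially bounded $W\ge 3$. Give a point $x$ the index $x_1+Wx_2\in[W^2-1]$. Points on the same side get distinct indices. Since first coordinates differ by at most $W-2$, the index of a right point $y$ exceeds that of a left point $x$ by $0$, $1$ or $W$ exactly when $(y_1-x_1,y_2-x_2)$ is $(0,0)$, $(1,0)$ or $(0,1)$. This is the condition for adjacency in the lattice. As the subgraph is induced, it has the form required by Definition~\ref{def:orient}.

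Every edge of $\Gamma$ has become a path between two left vertices. Call the path \emph{heavy} if its element belongs to $X$. Right vertices on heavy paths get weight $2$, and all other vertices get weight $1$. The demands are as follows.
\begin{itemize}
\item The two neighbors of an inner vertex of a path have the same weight. This weight is its demand.
\item A triple has demand $2$.
\item An element $x\in X$ has demand $2(\deg(x)-1)$, and an element of $Y\cup Z$ has demand $1$.
\end{itemize}

To verify~\eqref{eq:balance}, note that every edge and every inner vertex of a path contributes the same amount to its side of the equation, namely $2$ on a heavy path and $1$ otherwise. A path has one more edge than it has inner vertices. After cancellation, the right-hand side is therefore $4|\mathcal T|$. The left-hand side is $2|\mathcal T|+2(|\mathcal T|-q)+2q=4|\mathcal T|$.

The demands of the inner vertices are met exactly when every path is directed from one end to the other. The neighbors of a triple have weights $2,1,1$, so there are two ways to meet its demand. Either its heavy path enters it and the other two leave it, in which case we call it \emph{selected}, or all three directions are reversed. The demand of $x\in X$ says that exactly one path leaves $x$. The demand of an element of $Y\cup Z$ says that exactly one path enters it. In both cases this means that the element lies in exactly one selected triple. Thus exact orientations correspond to solutions of the matching instance.
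\end{proof}

\subsubsection{From Orientations to Merges}

Consider a left and a right chain of \emph{items}, where each item $J$ has a positive integer size $\sigma(J)$. Let $A$ and $B$ be the total sizes of the left and the right chain. The \emph{delay} of $J$ in a merge is the total size of the items of the other chain that precede $J$. Of any two items in opposite chains, exactly one delays the other. So every merge satisfies
\begin{equation}\label{eq:conserve}
\sum_J\sigma(J)\delay(J)=AB .
\end{equation}

\begin{definition}\label{def:merge}
A \emph{$t$-merge instance} consists of two such chains, with sizes in unary, and an integer target $y(J)\ge0$ for each item, such that:
\begin{enumerate}
\item[(M1)] The targets are nondecreasing along each chain. They are at most $tB$ in the left chain and at most $tA$ in the right chain.
\item[(M2)] $\sum_J\sigma(J)y(J)=tAB$.
\end{enumerate}
A \emph{solution} is a list of $t$ merges in which the total delay of every item $J$ is at least $y(J)$.
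\end{definition}

By~\eqref{eq:conserve} and (M2), a solution meets every target with equality.

\begin{lemma}\label{lem:merge}
For every fixed $t\ge3$, it is NP-hard to decide whether a $t$-merge instance has a solution.
\end{lemma}
\begin{proof}
Take an orientation instance and let $N=W^2$.

\emph{Items and sizes.} The left chain lists, for $i=1,\dots,N$, a \emph{spacer} $\alpha_i$ followed by the vertex $u_i$, if that vertex exists. The right chain is built in the same way from spacers $\beta_j$ and vertices $v_j$. Let
\[
Q=2t+7\qquad\text{and}\qquad f(i)=\sum_{e=1}^{t}(tN^t+1)^{e-1}\,i^e .
\]
The function $f$ is strictly increasing on the nonnegative integers, and $f(0)=0$. Moreover,
\begin{equation}\label{eq:sidon}
f(\gamma_1)+\dots+f(\gamma_t)\ \text{ determines the multiset of }\ \gamma_1,\dots,\gamma_t\in\set{0,\dots,N}.
\end{equation}
Indeed, the digits of this sum in base $tN^t+1$ are the first $t$ power sums of the $\gamma_k$, and these determine the multiset by Newton's identities.

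The size of a vertex is its weight. The spacers are sized so that, in either chain, the prefix ending with the $i$th spacer has total size $Qf(i)$. All sizes are positive and, as $t$ is fixed, polynomial in $N$. Note that
\begin{equation}\label{eq:prefix}
\text{a prefix with exactly $\gamma$ spacers has total size between $Qf(\gamma)$ and $Qf(\gamma)+2$.}
\end{equation}

\emph{Targets.} Let $\tau_1=0$, $\tau_2=1$, $\tau_3=W$, and $\tau_k=N+k$ for $4\le k\le t$. For each $k\in[t]$ define
\[
\key_k(\alpha_i)=3(i+\tau_k)-1,\quad \key_k(u_i)=3(i+\tau_k),\quad \key_k(\beta_j)=3j-2,\quad \key_k(v_j)=3j .
\]
Keys increase strictly along each chain. Two items tie under $\key_k$ exactly when they are $u_i$ and $v_j$ with $j-i=\tau_k$. So the ends of an edge tie for exactly one $k$, and no other pair ever ties.

For items $J,J'$ in opposite chains, let $n^0(J,J')$ be the number of $k$ with $\key_k(J')<\key_k(J)$. Then
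\begin{equation}\label{eq:ties}
n^0(J,J')+n^0(J',J)=\begin{cases}t-1&\text{if $JJ'$ is an edge,}\\ t&\text{otherwise.}\end{cases}
\end{equation}
Give the spacers demand $0$, and set
\[
y(J)=\dem(J)+\sum_{J'}\sigma(J')\,n^0(J,J'),
\]
where $J'$ ranges over the chain opposite to $J$.

Condition (M2) follows from~\eqref{eq:balance} and~\eqref{eq:ties}. For (M1), recall that $\dem(J)$ is at most the total weight of the neighbors of $J$. Hence
\[
y(J)\le\sum_{J'}\sigma(J')\cdot|\set{k:\key_k(J')\le\key_k(J)}| .
\]
The right-hand side is at most the target of any later item in the chain of $J$, and at most $t$ times the size of the opposite chain.

\emph{From an orientation to a solution.} Given an exact orientation, let the $k$th merge sort the items by $\key_k$. In case of a tie, put the tail of the corresponding edge first. The total delay of $J$ is $\sum_{J'}\sigma(J')n^0(J,J')$ plus the weight of its in-neighbors, which is $y(J)$.

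\emph{From a solution to an orientation.} Given a solution, let $n(J,J')$ be the number of merges in which $J'$ precedes $J$. We first show that $n$ agrees with $n^0$ on all pairs that contain a spacer.

Fix an item $J$. Let $\gamma_k$ be the number of spacers of the opposite chain that precede $J$ in the $k$th merge. Let $\gamma^0_k$ be the number of spacers of the opposite chain whose $\key_k$ is smaller than that of $J$. The total delay of $J$ equals $y(J)$, and $\dem(J)\le6$. So~\eqref{eq:prefix} gives
\[
Q\sum_k f(\gamma_k)+\rho=Q\sum_k f(\gamma^0_k)+\rho^0\qquad\text{for some } 0\le\rho,\rho^0\le 2t+6<Q .
\]
The two sums are therefore equal. By~\eqref{eq:sidon}, the $\gamma_k$ and the $\gamma^0_k$ form the same multiset. If $J'$ is the $h$th spacer of the opposite chain, then
\[
n(J,J')=|\set{k:\gamma_k\ge h}|=|\set{k:\gamma_k^0\ge h}|=n^0(J,J').
\]
By~\eqref{eq:ties}, also $n(J',J)=n^0(J',J)$.

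Now consider two vertices $u_i$ and $v_j$. The item $v_j$ lies between $\beta_j$ and $\beta_{j+1}$ in its chain, so $n(u_i,\beta_{j+1})\le n(u_i,v_j)\le n(u_i,\beta_j)$. We have just determined the outer terms, and we get
\[
|\set{k:\tau_k>j-i}|\ \le\ n(u_i,v_j)\ \le\ |\set{k:\tau_k\ge j-i}| .
\]
The lower bound is $n^0(u_i,v_j)$. The upper bound exceeds it by one if $u_iv_j$ is an edge, and equals it otherwise. Together with~\eqref{eq:ties} and $n(J,J')+n(J',J)=t$, this shows that $n=n^0$ on all non-edges. It also shows that, on each edge, $n-n^0$ equals $1$ on one of the two ordered pairs and $0$ on the other.

Direct an edge from $J'$ to $J$ if $n(J,J')=n^0(J,J')+1$. The total delay of a vertex $J$ is then $\sum_{J'}\sigma(J')n^0(J,J')$ plus the weight of its in-neighbors. Since it equals $y(J)$, this weight is $\dem(J)$. So the orientation is exact.
\end{proof}

\subsubsection{From Merges to Elections}

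\begin{proof}[Proof of Theorem~\ref{thm:borda}]
It suffices to prove the second statement, and we may assume $\varepsilon<1$. Take a $t$-merge instance. Let $T=A+B$, and let $\pre(J)$ be the total size of the items before $J$ in its own chain.

\emph{The election.} Place $c^*$ at $0$. Each item $J$ becomes a \emph{block} of $\sigma(J)$ consecutive candidates. The blocks of the left chain lie in $[-1-\varepsilon,-1]$ and those of the right chain lie in $[1,1+\varepsilon]$, in chain order as we move away from $0$. The \emph{head} of a block is its member closest to $0$. We add two \emph{guards}, $\gl$ at $-2$ and $\gr$ at $4$.

Call $\set{c^*}$, $\set{\gl}$, $\set{\gr}$ and the blocks \emph{groups}. Let $F=t(T+1)$, and assign to the groups the numbers
\[
\lambda(c^*)=0,\qquad \lambda(J)=t(1+\pre(J))+y(J),\qquad \lambda(\gl)=F,\qquad\lambda(\gr)=t(T+F+2).
\]
By (M1), these numbers increase as we move away from $0$ on either side. In the open interval between any two neighboring groups, mark as many distinct points as the difference of their numbers. Reflect each negative marked point about $\gl$ and each positive marked point about $\gr$, and put a \emph{filler} candidate at every reflected point. This gives $F$ left fillers in $(-4,-2)$ and $\lambda(\gr)$ right fillers in $(4,8)$. The two known voters are at $-2$ and at $4$. The construction takes polynomial time.

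The voter at $-2$ ranks the non-fillers from left to right. She inserts each left filler at the place of its marked point, and ranks the right fillers last. The voter at $4$ behaves symmetrically. On the non-fillers, the two rankings are reverses of each other. So the lead of a non-filler is the number of marked points between it and $0$, which is the number $\lambda$ of its group. Both voters rank every filler below the guard on its side. Recall that $G(h)=h$ for Borda.

\emph{A solution implies case (i).} Total delays depend only on the count matrix, so by Lemma~\ref{lem:matrix} we may assume that the merges are nested. The $k$th blank voter ranks $c^*$ first and then the blocks in the order of the $k$th merge. She continues with $\gl$, the left fillers, $\gr$ and the right fillers. Within each block and each set of fillers, she moves away from $0$. This ranking is single-peaked. It follows distance from $0$ except among block members, and these are incomparable in $P(0,\varepsilon)$. So it extends $P(0,\varepsilon)$.

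The head of $J$ has position $1+\pre(J)+\delay(J)$, so its positions sum to at least $\lambda(J)$. The other members of its block have the same lead and larger positions. The guards $\gl$ and $\gr$ have positions $T+1$ and $T+F+2$. Thus~\eqref{eq:win} holds for all non-fillers. Each filler is below its guard in every ranking, so $c^*$ wins.

To see that the profile is single-crossing, list the voter at $-2$, then the blank voters in order, and then the voter at $4$. On a pair of nonpositive candidates, all voters after the first agree. On a pair of nonnegative candidates, all voters before the last agree. On a pair of candidates on opposite sides of $0$, the first voter prefers the left one and the last voter prefers the right one. The blank voters who prefer the right one form a suffix, because the merges are nested.

\emph{A winning completion implies a solution.} By Lemma~\ref{lem:top}, assume that all blank voters have peak $c^*$. There are $T+F+2$ candidates to the left of $\gr$, and only these can precede it. By~\eqref{eq:win}, all of them precede it in all $t$ rankings. Then only $c^*$ and the $T$ block members can precede $\gl$. By~\eqref{eq:win} again, all of them do. So the block members occupy positions $1,\dots,T$ in each of the $t$ rankings.

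In each ranking, the order of the heads defines a merge of the two chains. If a member of a block precedes the head of $J$, then so does the head of that block. Hence the head of $J$ has position at most $1+\pre(J)+\delay(J)$. Summing over the $t$ rankings and using~\eqref{eq:win}, we find that the total delay of $J$ is at least $y(J)$.

Thus an instance with a solution yields case~(i), and one without a solution yields case~(ii). Lemma~\ref{lem:merge} completes the proof.
\end{proof}

The same proof works if $c^*$ must be the unique winner. Set $F=t(T+1)-1$, keep $\lambda(\gl)=F$, and subtract one in the formulas for $\lambda(J)$ and $\lambda(\gr)$. Also, two known voters are necessary for hardness, unless $\mathrm P=\mathrm{NP}$. With a single known voter, all candidates with a positive lead are on one side of $c^*$, and it is optimal for every blank voter to rank that side last.

The threshold at three carries over to \emph{bribery}. Here all voters are known, and we ask whether $c^*$ can be made a winner by replacing at most $t$ of their rankings with single-peaked rankings.

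\begin{corollary}\label{cor:bribery}
For $t\le2$, single-peaked bribery is solvable in polynomial time under every positional scoring rule. For every fixed $t\ge3$, it is NP-complete under Borda, even with $t+2$ voters.
\end{corollary}
\begin{proof}
For $t\le2$, try all sets of bribed voters and apply Theorem~\ref{thm:two}.

For $t\ge3$, membership in NP is clear. Take the election above and append one more right filler at the right end of the axis, ranked last by both known voters. This does not affect the equivalence with the merge instance. Replace the blank voters by $t$ new voters. Each of them ranks $\gr$ first, then all right fillers from left to right, and then the other candidates from right to left. If the merge instance has a solution, then bribing the new voters succeeds.

Conversely, call $\pos(R,c^*)-\pos(R,\gr)$ the \emph{margin} of a ranking $R$. A single-peaked ranking that puts $c^*$ above $\gr$ puts $\gr$ above all right fillers. So every single-peaked ranking has margin at least $-(T+F+2)$. The margins of the two original voters sum to $t(T+F+2)$. Because of the additional filler, each new voter has a strictly larger margin than either of them. At least two voters are not bribed. If one of these is a new voter, then the total margin is positive and $\gr$ defeats $c^*$. So a successful bribery leaves both original voters unchanged, and it therefore solves the manipulation instance.
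\end{proof}

\subsection{Beyond Borda}

\begin{theorem}\label{thm:convex}
Let $t\ge3$ be fixed. $\cm t$ is NP-complete for every slowly decaying convex scoring rule.
\end{theorem}

We will run the preceding reduction on a range of positions where the rule is almost linear. The new difficulty is to produce the leads, since a ranking and its reverse no longer cancel. The following lemma shows that arbitrary leads can be produced approximately.

\begin{lemma}\label{lem:leads}
Consider a convex score vector. Let $c_1,\dots,c_\nu$ be consecutive candidates on the axis, with at least $4\nu$ further candidates on each side, and suppose that $\mu=\delta_{4\nu}>0$. Given rationals $\theta_1,\dots,\theta_\nu$, we can construct a single-peaked profile, with all peaks among $c_1,\dots,c_\nu$, whose total scores $S$ satisfy
\[
\big|(S(c_i)-S(c_j))-(\theta_i-\theta_j)\big|\le\delta_{3\nu+1}\qquad\text{for all } i,j\in[\nu].
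\]
The running time is polynomial in the input length, $\delta_1/\mu$ and $\max_i|\theta_i|/\mu$.
\end{lemma}
\begin{proof}
The \emph{difference vector} of a ranking or a profile has as its $j$th entry the score of $c_j$ minus the score of $c_{j+1}$, for $j\in[\nu-1]$. The \emph{error} $e$ of a profile is the vector $(\theta_j-\theta_{j+1})_j$ minus its difference vector. Put $M=3\nu$, $\Delta=G(M)$ and $\rho=\delta_{M+1}$.

For $i\in[\nu-1]$ and $h\in\set{M,M+1}$, define the ranking $L_{i,h}$ as follows. It starts at $c_i$ and moves left until it has listed $h$ candidates. It then lists $c_{i+1},\dots,c_\nu$, and ends in any single-peaked way. The $j$th entry of its difference vector is
\[
-\delta_{i-j}\ \text{ for } j<i,\qquad G(h)\ \text{ for } j=i,\qquad \delta_{h+j-i}\ \text{ for } j>i .
\]
We use two consequences of convexity.

First, the $i$th entry for $L_{i,M}$ is $\Delta$, and the absolute values of the other entries sum to at most $G(\nu)+\nu\delta_M$. Since $\Delta\ge G(\nu)+2\nu\delta_M$, this sum is at most $\Delta-\mu$. The mirror-image construction, which starts at $c_{i+1}$ and moves right, has $i$th entry $-\Delta$ and obeys the same bound.

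Second, replacing $L_{i,M}$ by $L_{i,M+1}$ adds a vector $d^i$ to the difference vector. Its entries before the $i$th are zero, and its $i$th entry is $\rho$. For $j>i$ its entry is $\delta_{M+j-i+1}-\delta_{M+j-i}\le0$. The absolute values of these later entries telescope to $\rho-\delta_{M+\nu-i}\le\rho-\mu$. By the triangle inequality, all integers $z_1,\dots,z_{\nu-1}$ satisfy
\begin{equation}\label{eq:dominant}
\Big\|\sum_i z_id^i\Big\|_1\ge\mu\sum_i|z_i| .
\end{equation}

Start with $Z=\lceil\nu(\Delta+\rho)/\mu\rceil$ copies of each of the rankings $L_{i,M}$ and $L_{i,M+1}$. While some $|e_i|\ge\Delta$, add $L_{i,M}$ if $e_i>0$ and its mirror image if $e_i<0$. Each such step decreases $\|e\|_1$ by at least $\mu$. The initial value of $\|e\|_1/\mu$ is polynomial in $\nu$, $\delta_1/\mu$ and $\max_i|\theta_i|/\mu$, and hence so is the number of steps. At the end, $\|e\|_1\le\nu\Delta$.

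Now choose integers $z_1,z_2,\dots$, in this order, so that every prefix sum of $e'=e-\sum_iz_id^i$ has absolute value at most $\rho/2$. This is possible because $d^i$ vanishes before its $i$th entry, which is $\rho$. Then $\|e'\|_1\le\nu\rho$, and~\eqref{eq:dominant} gives $\sum_i|z_i|\le\nu(\Delta+\rho)/\mu\le Z$. So for each $i$ we can replace $z_i$ copies of $L_{i,M}$ by $L_{i,M+1}$, or make $|z_i|$ opposite replacements if $z_i<0$. The resulting profile has error $e'$. Every sum of consecutive entries of $e'$ has absolute value at most $\rho$, which is the claimed bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Take a $t$-merge instance, and multiply all sizes and targets by a sufficiently large constant multiple of $4$. The new instance is equivalent. All its sizes, targets and delays are divisible by $4$, and $T=A+B$ exceeds any constant that we need. With $\kappa$ as in~\eqref{eq:slow}, we use $m=T^{3\kappa}$ candidates. Thus $\delta_h\ge\delta_1/m^\kappa$ for all $h\le T^3$.

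\emph{An almost linear range.} Let $\eta=1/(2tT)$. We look for $H\in\set{0,2T,4T,\dots}$ with $\delta_{H+1}\le(1+\eta)\delta_{H+2T}$. If the first $q$ values of $H$ fail and $2qT\le T^3$, then $(1+\eta)^q\le\delta_1/\delta_{2qT}\le m^\kappa$, and so $q=O(T\log T)$. As $T$ is large, we therefore find such an $H$ with $H=O(T^2\log T)$. Put $\delta=\delta_{H+2T}>0$. Then
\begin{equation}\label{eq:linear}
G(H)+x\delta\ \le\ G(H+x)\ \le\ G(H)+(x+1/t)\,\delta\qquad\text{for } x=0,\dots,2T.
\end{equation}

\emph{The election.} Let $\nu=H+T+3$ and $F=4\nu$. As $T$ is large, $9\nu\le T^3$. From left to right, the axis consists of $F$ left fillers, $\gl$, the left blocks, $c^*$, $H$ \emph{pads}, the right blocks, $\gr$, and $m-5\nu$ right fillers. Blocks and heads are as in the proof of Theorem~\ref{thm:borda}. There are $\nu$ candidates from $\gl$ to $\gr$, and $p=H+T+F+2$ candidates to the left of $\gr$. Define
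\[
\lambda(c)=\begin{cases}
0&\text{if $c$ is a pad,}\\
tG(H)+\big(t(1+\pre(J))+y(J)\big)\delta&\text{if $c$ is in the block of $J$,}\\
tG(H+T+1)&\text{if } c=\gl,\\
tG(p)&\text{if } c=\gr.
\end{cases}
\]
Apply Lemma~\ref{lem:leads} to the candidates from $\gl$ to $\gr$, with $\theta=0$ for $c^*$ and $\theta=\lambda(c)-\delta$ for every other $c$. This takes polynomial time, since $\delta_1/\delta_{4\nu}\le m^\kappa$ and $|\theta|=O(m\delta_1)$. The resulting rankings are the known voters. Since $\delta_{3\nu+1}\le\delta$, all non-fillers $c\ne c^*$ satisfy
\begin{equation}\label{eq:approx}
\lambda(c)-2\delta\le\lead(c)\le\lambda(c).
\end{equation}
No filler is a peak, so every known voter ranks each filler below the guard on its side.

\emph{A solution implies a winning completion.} The $k$th blank voter ranks $c^*$, the pads, the blocks in the order of the $k$th merge, $\gl$, the left fillers, $\gr$ and the right fillers, always moving away from $c^*$. The head of $J$ has position $H+1+\pre(J)+\delay(J)\le H+T$. By~\eqref{eq:linear} and~\eqref{eq:approx}, condition~\eqref{eq:win} holds for the heads, and hence for all block members. It holds for the pads and the guards by~\eqref{eq:approx}. Each filler is below its guard in every ranking, so $c^*$ wins.

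\emph{A winning completion implies a solution.} Assume that all blank voters have peak $c^*$. In each of their rankings, $\gr$ has position at most $p$. Suppose that it precedes $\gl$ in one of them. Its position there is at most $H+T+1$. Since $G(p)-G(H+T+1)\ge3\delta$, the left-hand side of~\eqref{eq:win} for $\gr$ is at most $\lambda(\gr)-3\delta$. This contradicts~\eqref{eq:approx}.

So $\gl$ precedes $\gr$ in all $t$ rankings, and has position at most $H+T+1$ in each. Suppose that it precedes the head of a right block in one of them. That block has at least four members, so the left-hand side of~\eqref{eq:win} for $\gl$ is at most $\lambda(\gl)-4\delta$. This again contradicts~\eqref{eq:approx}.

Thus all heads precede both guards, and hence all fillers, in all $t$ rankings. As before, the order of the heads in each ranking defines a merge, and the head of $J$ has position at most $H+1+\pre(J)+\delay(J)$. Combining~\eqref{eq:win}, \eqref{eq:linear} and~\eqref{eq:approx}, we find that the total delay of $J$ is at least $y(J)-3$. Delays and targets are divisible by $4$, so it is at least $y(J)$.
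\end{proof}

For convex rules with small scores, hardness is therefore governed by the number of distinct scores.

\begin{corollary}\label{cor:values}
Let $t\ge3$ be fixed. Consider a convex rule whose scores are integers of polynomially bounded absolute value, and let $D(m)$ be its number of distinct scores. If $D(m)=m^{\Omega(1)}$, then $\cm t$ is NP-complete. If $D(m)=m^{o(1)}$, then $\cm t$ is not NP-hard unless the Exponential Time Hypothesis fails.
\end{corollary}
\begin{proof}
By convexity, the positive differences are $\delta_1,\dots,\delta_{D(m)-1}$, and each is at least $1$. So in the first case the rule is slowly decaying. In the second case, only the first $D(m)$ positions of a ranking matter. A single-peaked ranking with peak $c^*$ can fill them in at most $2^{D(m)}$ ways. Exhaustive search then takes time $2^{m^{o(1)}}$ times a polynomial. NP-hardness would thus give a subexponential algorithm for 3-SAT.
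\end{proof}

\section{Computing Small Coalitions}\label{sec:approx}

Given the known voters, let $t^*$ be the least number of blank voters with which $c^*$ is a possible winner. An additional voter with peak $c^*$ never hurts $c^*$, so $\cm3$ asks whether $t^*\le3$. Computing $t^*$ is therefore NP-hard for the rules of Theorems~\ref{thm:borda} and~\ref{thm:convex}. For these rules, the additive error in the next theorem is the best possible unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:approx}
For every positional scoring rule, there is a polynomial-time algorithm that either reports correctly that no number of blank voters suffices, or finds at most $t^*+1$ single-peaked rankings whose addition makes $c^*$ a winner. The rankings are listed with their multiplicities.
\end{theorem}
\begin{proof}
Let $(\ell_1,\dots,\ell_a)$ and $(r_1,\dots,r_b)$ be the two chains for the peak $c^*$. If exactly $q$ right candidates precede $\ell_i$, then $\ell_i$ has position $i+q$, and $G(i+q)=G(i)+\sum_{j\le q}\delta_{i+j}$. So, for $t$ rankings with count matrix $x$, condition~\eqref{eq:win} reads
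\begin{align*}
t\,G(i)+\sum_{j=1}^b\delta_{i+j}\,x_{ij}&\ge\lead(\ell_i)&&\text{for } i\in[a],\\
t\,G(j)+\sum_{i=1}^a\delta_{i+j}\,(t-x_{ij})&\ge\lead(r_j)&&\text{for } j\in[b].
\end{align*}
Minimize $t$ subject to these inequalities, over real $t\ge0$ and real monotone matrices $x$ with entries in $[0,t]$. This is a linear program. By Lemmas~\ref{lem:matrix} and~\ref{lem:top}, every successful coalition yields a feasible point with $t$ equal to its size. So if the program is infeasible, no coalition succeeds.

Otherwise, let $(t,x)$ be optimal, and put $t'=\lceil t\rceil+1$ and $x'_{ij}=\lceil x_{ij}\rceil$. The matrix $x'$ is monotone, with entries in $\set{0,\dots,t'}$. We have $t'\ge t$, $x'_{ij}\ge x_{ij}$ and $t'-x'_{ij}\ge t-x_{ij}$. Since $G$ and the $\delta_h$ are nonnegative, $(t',x')$ satisfies the inequalities. Lemma~\ref{lem:matrix} turns $x'$ into $t'$ rankings, of which at most $ab+1$ are distinct. Finally, $\lceil t\rceil\le t^*$, so $t'\le t^*+1$.
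\end{proof}

\section{Conclusions}

On a line with exact distances, any fixed number of uncertain voters is easy to handle. If their rankings are only single-peaked, two uncertain voters are still easy under every scoring rule. Three are hard under Borda and under every slowly decaying convex rule. For Borda, hardness appears with five voters and with an arbitrarily small relative error in the distances. In coalitional manipulation, allowing one extra voter removes it.

Several questions remain. Our hardness proofs need a long range of positions on which the rule is almost linear, and we do not have a classification of $\cm3$ for rules without such a range. We also do not know whether Theorem~\ref{thm:convex} holds with a bounded number of known voters. Finally, our uncertain voters deviate from the distances independently of each other. Another way to relax partial spatial voting is to keep distances exact but give each \emph{candidate} an interval of possible positions. All voters then share the same deviations, and our reduction does not apply.

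\begin{thebibliography}{99}
\small

\bibitem{APT79}
B.~Aspvall, M.~F. Plass, and R.~E. Tarjan.
A linear-time algorithm for testing the truth of certain quantified Boolean formulas.
\emph{Information Processing Letters}, 8(3):121--123, 1979.

\bibitem{BNW11}
N.~Betzler, R.~Niedermeier, and G.~J. Woeginger.
Unweighted coalitional manipulation under the Borda rule is NP-hard.
In \emph{IJCAI}, 2011.

\bibitem{Black48}
D.~Black.
On the rationale of group decision-making.
\emph{Journal of Political Economy}, 56(1):23--34, 1948.

\bibitem{BC62}
R.~C. Bose and S.~Chowla.
Theorems in the additive theory of numbers.
\emph{Commentarii Mathematici Helvetici}, 37:141--147, 1962.

\bibitem{BBHH15}
F.~Brandt, M.~Brill, E.~Hemaspaandra, and L.~A. Hemaspaandra.
Bypassing combinatorial protections: Polynomial-time algorithms for single-peaked electorates.
\emph{Journal of Artificial Intelligence Research}, 53:439--496, 2015.

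\bibitem{DKNW11}
J.~Davies, G.~Katsirelos, N.~Narodytska, and T.~Walsh.
Complexity of and algorithms for Borda manipulation.
In \emph{AAAI}, 2011. arXiv:1105.5667.

\bibitem{DF86}
M.~E. Dyer and A.~M. Frieze.
Planar 3DM is NP-complete.
\emph{Journal of Algorithms}, 7(2):174--184, 1986.

\bibitem{ELP22}
E.~Elkind, M.~Lackner, and D.~Peters.
Preference restrictions in computational social choice: A survey.
arXiv:2205.09092, 2022.

\bibitem{FHHR11}
P.~Faliszewski, E.~Hemaspaandra, L.~A. Hemaspaandra, and J.~Rothe.
The shield that never was: Societies with single-peaked preferences are more open to manipulation and control.
\emph{Information and Computation}, 209(2):89--107, 2011.

\bibitem{HMNT93}
D.~S. Hochbaum, N.~Megiddo, J.~Naor, and A.~Tamir.
Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality.
\emph{Mathematical Programming}, 62:69--83, 1993.

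\bibitem{IIBSK24}
A.~Imber, J.~Israel, M.~Brill, H.~Shachnai, and B.~Kimelfeld.
Spatial voting with incomplete voter information.
In \emph{AAAI}, 2024. arXiv:2302.08929.

\bibitem{KL05}
K.~Konczak and J.~Lang.
Voting procedures with incomplete preferences.
In \emph{IJCAI Multidisciplinary Workshop on Advances in Preference Handling}, 2005.

\bibitem{SSW25}
H.~Shachnai, R.~Shavitt, and A.~Wiese.
Finding possible winners in spatial voting with incomplete information.
In \emph{IJCAI}, pages 4048--4056, 2025. arXiv:2505.12451.

\bibitem{TT89}
R.~Tamassia and I.~G. Tollis.
Planar grid embedding in linear time.
\emph{IEEE Transactions on Circuits and Systems}, 36(9):1230--1234, 1989.

\bibitem{Valiant81}
L.~G. Valiant.
Universality considerations in VLSI circuits.
\emph{IEEE Transactions on Computers}, 30(2):135--140, 1981.

\bibitem{Walsh07}
T.~Walsh.
Uncertainty in preference elicitation and aggregation.
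In \emph{AAAI}, 2007.

\bibitem{XCP10}
L.~Xia, V.~Conitzer, and A.~D. Procaccia.
A scheduling approach to coalitional manipulation.
In \emph{ACM Conference on Electronic Commerce}, 2010.

\bibitem{YG16}
Y.~Yang and J.~Guo.
Exact algorithms for weighted and unweighted Borda manipulation problems.
\emph{Theoretical Computer Science}, 622:79--89, 2016. arXiv:1304.3145.

\bibitem{ZPR09}
M.~Zuckerman, A.~D. Procaccia, and J.~S. Rosenschein.
Algorithms for the coalitional manipulation problem.
\emph{Artificial Intelligence}, 173(2):392--412, 2009.

\end{thebibliography}

\end{document}
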